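# One noisy qubit as an exact approximant: a threshold theorem without error correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-qubit re-uploading circuit gains accuracy with depth until decoherence appears to impose an error floor. We prove that, below a noise threshold, analytic periodic functions of one variable have no such floor. Let the qubit relax and dephase with a fixed strength $\gamma=\tau/T_2$ per layer, and let the target take values in $(0,1)$. If $\gamma$ is below a threshold that depends on the target but not on the depth, then for every large $N$ a noisy circuit with $N$ uploads outputs *exactly* the $N$-th Fourier sum of the target. Only the angles are changed: no ancilla, extra gate, post-selection or rescaling is used. Non-analytic functions have no threshold. If a loss of contrast is accepted, the threshold equals the distance from the real axis to the nearest singularity of the target. We also give a convergent rule for finding the angles and determine the floors of the ReLU and tanh benchmarks. For analytic functions of $m\ge2$ variables the threshold disappears, and the worst-case floor is $\exp[-\Theta(\gamma^{-1/(m-1)})]$.

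## I. Introduction

Each layer added to a quantum circuit enlarges the set of functions it can represent, and also exposes it to more noise. A basic question is what accuracy survives this competition when the noise per layer is fixed and the depth is free.

The smallest model in which to ask it is the single-qubit approximant of Pérez-Salinas *et al.* [1], which is based on data re-uploading [2]. Those authors presented Fourier and neural-network versions of universality and ran the circuits on a transmon. They found that depth helps only until accumulated errors take over. Their angles came from noiseless simulations, and they suggested that optimizing on the device might do better. We determine how much better it can do against relaxation and dephasing.

Without noise the model is well understood. Quantum signal processing (QSP) describes its outputs in one variable at finite depth [3–5] and at infinite depth [6, 7], and fixed encodings are universal in several variables [8].

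With noise, the usual practice is to balance truncation error against accumulated error and to stop at an optimal depth [9] (see also [10]). Tan *et al.* [11] cancel coherent over-rotations order by order with longer sequences, and leave open the errors that produce entropy. Error mitigation combines the outputs of many circuits [12, 13]. Gonon *et al.* [14] recover noiseless approximation bounds under depolarizing noise when a factor multiplying the output absorbs the lost signal. Damped re-uploading circuits have been studied numerically [15], and pulse design with relaxation has a history in magnetic resonance [16]. Damping is known to allow fault tolerance with many qubits [17], and to make typical circuits effectively shallow [18]. To our knowledge, no earlier result gives unlimited accuracy from the raw output of one unencoded qubit at a fixed damping rate.

In this paper we prove such a result. We describe the outputs of the noisy qubit from both sides, uniformly in the depth. Up to constants and a margin at 0 and 1, they are the noiseless outputs that stay bounded in a complex strip of width $\gamma$. Hence, below a threshold, decoherence costs an analytic target nothing: at every large depth the best noisy error equals the best noiseless error. The standard estimate, truncation error plus $O(N\gamma)$, stops at order $\gamma\log(1/\gamma)$.

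The mechanism is that high frequencies are written first, by small rotations, while the qubit is still near its ground state. To first order the noise only attenuates them, and this can be compensated in advance. The remaining error is quadratic in the excitation. We prove that it is small *in the same strip* in which the target is bounded, so a fixed-point argument absorbs it into the angles. Spectral factorization and layer stripping [3, 5, 7, 19] and the expansion in quantum jumps [20] are standard tools. The new steps are the depth-independent strip estimate and its use to cancel the noise exactly.

Sec. II defines the model and states the two main theorems. Sec. III treats benchmark functions, several variables and the search for the angles. Sec. IV concludes. All proofs are in the appendices.

## II. Universality of the noisy single-qubit approximant

### A. Set-up of the problem

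An upload is the gate $S(z)=\mathrm{diag}(1,z)$ with $z=e^{i\omega\cdot x}$, where $x\in\mathbb R^m$ is the input and $\omega\in\mathbb R^m$ is a weight. Each layer lasts a time $\tau$. Put

$$\gamma=\tau/T_2,\qquad \lambda=e^{-\gamma},\qquad \mu=e^{-\tau/T_1}.$$

Complete positivity means $\lambda^2\le\mu\le1$. A noisy upload is the map

$$\mathcal E_z(\rho)=\begin{pmatrix}\rho_{00}+(1-\mu)\rho_{11}&\lambda z^{-1}\rho_{01}\\ \lambda z\,\rho_{10}&\mu\rho_{11}\end{pmatrix}.\tag{1}$$

Unless stated otherwise, $\gamma>0$ and all bounds are uniform in $\mu$. They cover everything from pure dephasing to pure amplitude damping.

**Definition 1.** A circuit with $N$ uploads has gates $V_0,\dots,V_N\in SU(2)$ and weights $\omega_1,\dots,\omega_N$. With $\mathcal V_k(\rho)=V_k\rho V_k^\dagger$ and $z_k=e^{i\omega_k\cdot x}$, its output is the probability

$$P(x)=\langle1|\,\mathcal V_0\mathcal E_{z_1}\mathcal V_1\cdots\mathcal E_{z_N}\mathcal V_N\big(|0\rangle\langle0|\big)\,|1\rangle .\tag{2}$$

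Indices count backwards from the measurement. Rotations about $Z$ commute with the noise, so Euler angles turn this circuit into $N+1$ of the $R_yR_z$ layers of Ref. [1]. The $Z$ benchmark of that work measures $\langle Z\rangle=1-2P$.

In one variable we take all weights equal to 1. Then $P$ lies in the space $\mathcal T_N$ of real trigonometric polynomials of degree at most $N$, which we identify with Laurent polynomials in $z=e^{ix}$. Let $\mathcal O_N\subset\mathcal T_N$ be the set of outputs. The *floor* $\varepsilon_\gamma(f)$ of a target $f$ is the infimum, over all depths and all circuits, of the uniform error on the domain of $f$.

We write $\|f\|_\sigma=\sup_{|\mathrm{Im}\,x|<\sigma}|f(x)|$. Let $\mathcal A(\sigma,\eta)$ be the set of $2\pi$-periodic functions that are holomorphic for $|\mathrm{Im}\,x|<\sigma$ and satisfy

$$\eta\le f\le1-\eta\ \text{ on }\mathbb R,\qquad \|f\|_\sigma\le2 .$$

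### B. Two theorems on exact approximation

#### Noisy quantum Fourier series

We first recall the noiseless statement.

**Theorem 1 (Noiseless QSP [4, 5]).** *If $\gamma=0$, then $\mathcal O_N=\{f\in\mathcal T_N:0\le f\le1\}$.*

Our counterpart uses the following circuits. The *spectral factor* of a strictly positive $g\in\mathcal T_N$ is the polynomial $B$ of degree at most $N$ with $|B|^2=g$ on the unit circle, no zeros in $|z|\le1$, and $B(0)>0$.

**Definition 2.** Let $B$ be the spectral factor of $g$, and put $b(z)=B(z/\lambda)$. Call $g$ *admissible* if $|b|<1$ on the unit circle. In that case let $a$ be the spectral factor of $1-|b|^2$. Starting from $\psi_0=(a,b)^T$, define $\psi_k=(a_k,b_k)^T$ and $V_k$, for $k\le N$, by

$$F_k=\frac{b_k(0)}{a_k(0)},\qquad V_k=\frac1{\sqrt{1+|F_k|^2}}\begin{pmatrix}1&-\bar F_k\\F_k&1\end{pmatrix},\qquad \psi_{k+1}=S(z)^{-1}V_k^\dagger\psi_k .\tag{3}$$

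We denote by $P[g]$ the noisy output of these gates.

The substitution $z\to z/\lambda$ amplifies each frequency by the amount that the noise will take from it.

**Theorem 2 (Noisy quantum Fourier series).** *For every $\gamma>0$, $0<\eta\le1/2$ and $N\ge0$,*

$$\mathcal T_N\cap\mathcal A\big(400\gamma/\eta^3,\ \eta\big)\ \subset\ \mathcal O_N\ \subset\ \mathcal T_N\cap\mathcal A\big(\gamma/3,\ 0\big).$$

*Each $f$ in the set on the left equals $P[g]$ for some admissible $g\in\mathcal T_N$.*

There is no condition on $N\gamma$. The circuit may last any number of coherence times.

#### Threshold

For a periodic $f$, let $f_N$ be its Fourier sum of degree $N$. Let $\sigma(f)\in[0,\infty]$ be the half-width of the widest strip to which $f$ extends holomorphically.

**Theorem 3 (Threshold theorem).** *Let $f$ be continuous and $2\pi$-periodic, with $0<f<1$.*

*(a) If $\sigma(f)>0$, there are $\gamma_0>0$ and $N_0$, depending only on $f$, with the following property. For all $\gamma\le\gamma_0$ and $N\ge N_0$, both $f_N$ and the best uniform approximation to $f$ in $\mathcal T_N$ belong to $\mathcal O_N$. In particular $\varepsilon_\gamma(f)=0$, and $O(\log(1/\epsilon))$ uploads give error $\epsilon$.*

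*(b) If $\gamma<\sigma(f)$, there is a contrast $c>0$ such that $\frac12+c(f_N-\frac12)\in\mathcal O_N$ for all $N$.*

*(c) If $\gamma>\sigma(f)$, then $\frac12+c(f-\frac12)$ has a positive floor for every $c\ne0$.*

Thus $f$ has a positive noise threshold if and only if it is analytic. When the contrast may be reduced, the transition is exactly at

$$\tau/T_2=\sigma(f),$$

whatever the value of $T_1$. Appendix A proves both theorems.

#### Scope of the theorems

The type of noise matters. Depolarizing noise of strength $p$ gives $|P-\frac12|\le\frac12(1-p)^N$. A nonconstant target then needs bounded depth, so only trigonometric polynomials can have zero floor.

Some other imperfections only change $P$ by a fixed affine map, and are handled by applying the theorems to the preimage of the target. These include readout errors and relaxation after the last gate. They also include finite temperature: if the qubit starts in equilibrium, every Bloch vector is multiplied by the equilibrium polarization.

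The results also apply when the approximant is a subroutine. Replace $S$ by a controlled $e^{iH}$ acting on a noiseless register in a state $\varrho$. In each eigenspace of $H$ we recover Eq. (2), so the outcome probability is $\mathrm{tr}[\varrho P(H)]$. Decoherence of the control qubit then causes no bias for any polynomial covered by Theorem 2.

## III. Benchmark functions and optimization

### A. Error floors

#### Functions of one variable

Fejér means preserve $\mathcal A(\sigma,\eta)$ and converge uniformly on $\mathbb R$. Theorem 2 therefore reduces the floor of any target, on any domain, to classical approximation problems:

$$\mathrm{dist}\big(f,\mathcal A(\gamma/3,0)\big)\le\varepsilon_\gamma(f)\le\mathrm{dist}\big(f,\mathcal A(400\gamma/\eta^3,\eta)\big).\tag{4}$$

We apply this on $[-1,1]$, the domain used in Ref. [1]. For $s=j+\alpha$ with $j$ an integer and $0<\alpha\le1$, the class $C^s$ consists of functions whose $j$-th derivative is $\alpha$-Hölder.

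**Theorem 4.** *On $[-1,1]$, as $\gamma\to0$:*

*(a) Every $f\in C^s$ with $0<f<1$ has $\varepsilon_\gamma(f)=O\big([\gamma/\log(1/\gamma)]^s\big)$. This order is attained by $\frac14+\frac12|x|^s$ when $s$ is not an even integer, and by $\frac14+\frac12\mathrm{ReLU}(x)$ when $s=1$.*

*(b) The function $\frac12+\frac14\tanh5x$ has floor $\exp[-e^{\Theta(1/\gamma)}]$.*

#### Functions of several variables

Here we allow arbitrary weights in $\mathbb R^m$, as in the neural-network model of Ref. [1].

**Theorem 5.** *Let $m\ge2$. Consider real-analytic $f:\mathbb R^m\to(0,1)$ that are $2\pi$-periodic in each variable, on the domain $[0,2\pi]^m$.*

*(a) For every such $f$ there is $c>0$ with $\varepsilon_\gamma(f)\le\exp(-c\gamma^{-1/(m-1)})$ for all small $\gamma$.*

*(b) Fix $A\ge1$ and suppose $T_1\le AT_2$. There are such an $f$ and a constant $C$ with $\varepsilon_\gamma(f)\ge\exp(-C\gamma^{-1/(m-1)})$ for all small $\gamma$.*

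So a threshold for all analytic periodic targets is special to one variable. Theorems 4 and 5 are proved in Appendix B.

### B. Finding the parameters

The proof of Theorem 2 uses Brouwer's theorem. Below a possibly smaller threshold, the fixed point is found by feeding the residual back into the design.

**Theorem 6 (Calibration).** *For every $\sigma>0$ and $0<\eta\le1/2$ there are $\gamma_1,C>0$ with the following property. If $\gamma\le\gamma_1$ and $f\in\mathcal T_N\cap\mathcal A(\sigma,\eta)$, for any $N$, then the iteration*

$$g_0=f,\qquad g_{j+1}=g_j+f-P[g_j]$$

*stays admissible, and $|P[g_j]-f|\le C\,2^{-j}$ on $\mathbb R$.*

A round needs two spectral factorizations, the recursion (3), and the values of the noisy output at $2N+1$ inputs. The theorem assumes these values are exact, as in a simulation with known $T_1$ and $T_2$. Its proof is in Appendix C.

## IV. Conclusions

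A qubit with fixed relaxation and dephasing rates can approximate an analytic periodic function to unlimited accuracy, at the noiseless depth, once the rates are below a threshold. What decoherence limits is how close the singularities of the target may come to the real axis. For rougher targets, and in several variables, a floor remains, and we have bounded it from both sides.

The results concern one real output and Markovian noise of known strength acting between ideal gates. Sampling error is unaffected. The factor $400/\eta^3$ is not optimized, and we make no quantitative claim about the device of Ref. [1]. We leave open the sharp trade-off between contrast and $\gamma/\sigma$, the borderline case $\gamma=\sigma(f)$, and whether a threshold exists for the two simultaneous outputs of the $X$–$Y$ benchmark.

## References

[1] A. Pérez-Salinas, D. López-Núñez, A. García-Sáez, P. Forn-Díaz, J. I. Latorre, *One qubit as a universal approximant*, Phys. Rev. A **104**, 012405 (2021).

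[2] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, J. I. Latorre, Quantum **4**, 226 (2020).

[3] G. H. Low, T. J. Yoder, I. L. Chuang, Phys. Rev. X **6**, 041067 (2016).

[4] Z. Yu, H. Yao, M. Li, X. Wang, arXiv:2205.07848.

[5] D. Motlagh, N. Wiebe, PRX Quantum **5**, 020368 (2024).

[6] Y. Dong, L. Lin, H. Ni, J. Wang, arXiv:2209.10162.

[7] M. Alexis, L. Lin, G. Mnatsakanyan, C. Thiele, J. Wang, arXiv:2407.05634.

[8] A. Pérez-Salinas, M. Yaghubi Rad, A. Barthe, V. Dunjko, arXiv:2411.19152.

[9] Y. Kikuchi, C. Mc Keever, L. Coopmans, M. Lubasch, M. Benedetti, arXiv:2303.05533.

[10] T. O. Maciel, G. Camilo, A. Tosta, D. Stilck-França, L. Aolita, T. de Lima Silva, arXiv:2610.03885.

[11] A. K. Tan, Y. Liu, M. C. Tran, I. L. Chuang, arXiv:2301.08542.

[12] K. Temme, S. Bravyi, J. M. Gambetta, Phys. Rev. Lett. **119**, 180509 (2017).

[13] S. Liu, Y. Dong, D. An, M. Y. Niu, arXiv:2601.20073.

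[14] L. Gonon, A. Jacquier, M. Mordarski, arXiv:2604.02064.

[15] V.-Q.-M. Nguyen, T.-V. Truong, H.-L. Nguyen, T.-K. Le, arXiv:2610.01466.

[16] D. E. Rourke, S. D. Bush, Phys. Rev. E **57**, 7216 (1998).

[17] M. Ben-Or, D. Gottesman, A. Hassidim, arXiv:1301.1995.

[18] A. A. Mele *et al.*, arXiv:2403.13927.

[19] J. Pauly, P. Le Roux, D. Nishimura, A. Macovski, IEEE Trans. Med. Imaging **10**, 53 (1991).

[20] J. Dalibard, Y. Castin, K. Mølmer, Phys. Rev. Lett. **68**, 580 (1992).

[21] A. F. Timan, *Theory of Approximation of Functions of a Real Variable* (Pergamon, 1963).

[22] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

## Appendix A: Proof of the exact approximation theorems

For $\sigma>\gamma$ we write $r=e^{\sigma-\gamma}>1$. For $p\in\mathcal T_N$, the maximum principle and the reality of $p$ give

$$\|p\|_\sigma=\max_{|z|=e^\sigma}|p|\le e^{\sigma N}\max_{|z|=1}|p|.\tag{A1}$$

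By the Fejér–Riesz theorem, every strictly positive $g\in\mathcal T_N$ has a spectral factor. If $\ell_n$ are the Fourier coefficients of $\log g$, then

$$B(z)=\exp\Big(\frac{\ell_0}2+\sum_{n\ge1}\ell_nz^n\Big)\quad(|z|\le1),\qquad B(z)\,\overline{B(1/\bar z)}=g(z)\quad(z\ne0).\tag{A2}$$

In particular, $B$ depends continuously on $g$.

### 1. Outputs at complex inputs

**Lemma 1.** *Consider a circuit with $n$ uploads, started in any density matrix.*

*(i) If $|\mathrm{Im}\,x|\le y<\gamma$, then $|P(x)|\le\frac12+\gamma/(\gamma-y)$.*

*(ii) If $|\mathrm{Im}\,x|\le\sigma$ and $\sigma>\gamma$, then $|P(x)|\le r^n\sigma/(\sigma-\gamma)$.*

*Proof.* A matrix of trace one has a Bloch vector $v\in\mathbb C^3$, and $|P|\le(1+|v|)/2$. Gates preserve the Hermitian norm $|v|$. An upload acts as $v\mapsto D_zv+(1-\mu)e_3$, where $D_z$ is normal with eigenvalues $\lambda z$, $\lambda/z$ and $\mu$. If $\|D_z\|\le q$, then after $n$ uploads

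$$|v|\le q^n+(1-\mu)\sum_{j<n}q^j.\tag{A3}$$

For (i), take $q=\max(\mu,e^{y-\gamma})$. If $q=\mu$, the right side of (A3) equals 1. Otherwise it is at most

$$\max\Big(1,\frac{1-\mu}{1-q}\Big)\le\frac{1-e^{-2\gamma}}{1-e^{-(\gamma-y)}}\le\frac{2\gamma}{\gamma-y}.$$

For (ii), take $q=r$. Since $1-\mu\le2\gamma$ and $r-1\ge\sigma-\gamma$, we get $|v|\le r^n[1+2\gamma/(\sigma-\gamma)]$. ∎

### 2. The excitation in early layers

**Lemma 2.** *For admissible $g\in\mathcal T_N$, the recursion (3) is well defined and continuous in $g$. Moreover, $a_k(0)\ge a(0)$ and*

$$\psi_k=V_kS(z)V_{k+1}\cdots S(z)V_N|0\rangle .$$

*Proof.* Suppose that $\psi_k$ is a polynomial vector of degree at most $n=N-k\ge1$, with norm 1 on the unit circle and $a_k(0)>0$. The constant term of $V_k^\dagger\psi_k$ is $(|\psi_k(0)|,0)^T$. So its second entry is divisible by $z$.

The coefficient of $z^n$ in $|V_k^\dagger\psi_k|^2=1$ vanishes, so the first entry has degree less than $n$. Thus $\psi_{k+1}$ has the same properties with degree at most $n-1$, and $a_{k+1}(0)=|\psi_k(0)|\ge a_k(0)$. Finally, $\psi_N$ is constant and equals $V_N|0\rangle$. Every step is continuous in $g$. ∎

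The next lemma controls the excited amplitudes $b_k$ at complex arguments. At $\zeta=0$ it is a decay estimate for the angles, of the kind studied in Ref. [6]. Its use of a zero-free $a$ is related to the Riemann–Hilbert method of Ref. [7]. Define

$$\beta=\max_{|z|=1}|b(z)|,\qquad \Delta=\max_{|z|,|\zeta|\le r}|b(z)-b(\zeta)|,\qquad K=\frac{\Delta^2}{1-\beta^2}.$$

**Lemma 3.** *If $1\le s\le r$, $|\zeta|\le r$ and $|\zeta|\ne s$, then*

$$\sum_{k=1}^Ns^{2(k-1)}|b_k(\zeta)|^2\le\frac{K}{\big|s^2-|\zeta|^2\big|}.$$

*Proof.* Norms $\|\cdot\|_2$ and means are taken on the unit circle. Put $u_k(z)=V_0SV_1\cdots SV_{k-1}|1\rangle$, which has degree at most $k-1$. Replacing the factors $S(z)$ in $\psi_0$ by $S(\zeta)$ one at a time gives

$$\frac{\psi_0(z)-\psi_0(\zeta)}{z-\zeta}=\sum_{k=1}^Nb_k(\zeta)\,u_k(z).\tag{A4}$$

On the unit circle, $u_j^\dagger u_k$ for $j<k$ is a polynomial divisible by $z$. Hence the $u_k$ are orthonormal in $L^2$. In the same way, $u_k^\dagger\psi_0=zb_k(z)$.

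Fix $n\ge0$ and let $v=(v_0,v_1)^T=\sum_{k>n}b_k(\zeta)u_k$. On the unit circle set

$$p=\bar v_0a+\bar v_1b,\qquad q=av_1-bv_0 .$$

Then $p=v^\dagger\psi_0$ is a polynomial divisible by $z$. Both $\psi_0$ and $v$ are polynomial vectors multiplied by $V_0S\cdots V_{n-1}S$, whose determinant is $z^n$. So $q=\det(\psi_0,v)$ is divisible by $z^n$. Also $|q|\le|v|$ pointwise.

Direct substitution gives

$$\bar v_1\,\frac qa=|v_0|^2+|v_1|^2-\frac{p\,v_0}a .$$

Since $a$ has no zeros in the closed disc, the last term has mean zero, and $q/a$ contains only frequencies $\ge n$. Let $\Pi_n$ project onto those frequencies. Using $|a|^2\ge1-\beta^2$,

$$\|v\|_2^2\le\|\Pi_nv_1\|_2\,\|q/a\|_2\le(1-\beta^2)^{-1/2}\,\|\Pi_nv_1\|_2\,\|v\|_2 .$$

Write $(b(z)-b(\zeta))/(z-\zeta)=\sum_jh_jz^j$. The terms with $k\le n$ in (A4) have degree less than $n$, so $\Pi_nv_1=\sum_{j\ge n}h_jz^j$. Therefore

$$\sum_{k>n}|b_k(\zeta)|^2\le\frac1{1-\beta^2}\sum_{j\ge n}|h_j|^2 .$$

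Multiply this by 1 for $n=0$ and by $s^{2n}-s^{2n-2}\ge0$ for $n\ge1$, and add. The left side becomes the sum in the lemma, and the right side becomes $(1-\beta^2)^{-1}\sum_js^{2j}|h_j|^2$.

By Parseval's identity, $\sum_js^{2j}|h_j|^2$ is at most $\Delta^2$ times the mean of $|z-\zeta|^{-2}$ over $|z|=s$. That mean equals $1/|s^2-|\zeta|^2|$. ∎

### 3. The error in the strip

**Lemma 4.** *If $g$ is admissible and $\sigma>\gamma$, then*

$$\big\|P[g]-g\big\|_\sigma\le\frac{\gamma\sigma}{(\sigma-\gamma)^2}\,K .$$

*Proof.* For every $z\ne0$, Eq. (1) splits as

$$\mathcal E_z(\rho)=S(\lambda z)\,\rho\,S(\lambda/\bar z)^\dagger+(1-\lambda^2)\,\rho_{11}\,\xi,\qquad \xi=\frac{\mathrm{diag}(1-\mu,\ \mu-\lambda^2)}{1-\lambda^2}.$$

Here $\xi$ is a density matrix. Call the second term a jump, and expand Eq. (2) according to the earliest jump.

With no jump, the contribution is $b(\lambda z)\overline{b(\lambda/\bar z)}$, which equals $g(z)$ by (A2). If the earliest jump is at upload $k$, the matrix entering that upload is $\psi_k(\lambda z)\psi_k(\lambda/\bar z)^\dagger$. Hence

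$$P[g](z)-g(z)=(1-\lambda^2)\sum_{k=1}^Nb_k(\lambda z)\,\overline{b_k(\lambda/\bar z)}\;Q_k(z),\tag{A5}$$

where $Q_k$ is the output of the remaining noisy circuit, which has $k-1$ uploads and starts in $\xi$.

Let $|z|=e^\sigma$, so that $|\lambda z|=r$ and $|\lambda/\bar z|<1$. By Lemma 1(ii) and the Cauchy–Schwarz inequality, the modulus of (A5) is at most

$$\frac{2\gamma\sigma}{\sigma-\gamma}\Big(\sum_k|b_k(\lambda z)|^2\Big)^{1/2}\Big(\sum_kr^{2(k-1)}|b_k(\lambda/\bar z)|^2\Big)^{1/2}.$$

Apply Lemma 3 with $s=1$ to the first sum and with $s=r$ to the second. Each is at most $K/(r^2-1)\le K/[2(\sigma-\gamma)]$. ∎

### 4. Demonstration for the noisy quantum Fourier series

The right inclusion of Theorem 2 is Lemma 1(i) with $y=\gamma/3$.

For the left inclusion, put $\sigma=400\gamma/\eta^3$ and $t=\gamma/\sigma=\eta^3/400$. Take $f\in\mathcal T_N\cap\mathcal A(\sigma,\eta)$ and consider the compact convex set

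$$\mathcal B=\{g\in\mathcal T_N:\|g-f\|_\sigma\le\eta/2\}.$$

Let $g\in\mathcal B$. Its spectral factor has no zeros in the unit disc, so $\eta/2\le|B|^2\le1-\eta/2$ there. On $|z|=e^\sigma$, the second identity in (A2) gives

$$|B|^2\le(9/4)^2\,(2/\eta)\le11/\eta .$$

Hence $\Delta^2\le44/\eta$.

The number $\beta$ is the maximum of $|B|$ on $|z|=e^\gamma$. Hadamard's three-circles theorem and the weighted arithmetic–geometric mean inequality give

$$\beta^2\le(1-\eta/2)^{1-t}(11/\eta)^t\le1-\eta/2+11t/\eta\le1-\eta/4 .$$

So $g$ is admissible and $K\le176/\eta^2$. By Lemma 4,

$$\|P[g]-g\|_\sigma\le\frac t{(1-t)^2}\,\frac{176}{\eta^2}\le\frac\eta2 .$$

The continuous map

$$\Phi(g)=f-(P[g]-g)\tag{A6}$$

therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $P[g]=f$. ∎

### 5. Demonstration for the threshold theorem

*(a)* Choose $\eta>0$ with $2\eta\le f\le1-2\eta$. Choose $0<\sigma<\sigma'<\sigma(f)$, with $\sigma$ so small that $\|f\|_\sigma<2$. The Fourier coefficients of $f$ are $O(e^{-\sigma'|n|})$, so $f_N\to f$ in $\|\cdot\|_\sigma$.

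The best approximation $p_N$ differs from $f_N$ by $O(e^{-\sigma'N})$ on $\mathbb R$. By (A1), it also tends to $f$ in $\|\cdot\|_\sigma$. So both polynomials lie in $\mathcal A(\sigma,\eta)$ for large $N$. Theorem 2 applies with $\gamma_0=\eta^3\sigma/400$.

*(b)* Fix $\gamma<\sigma<\sigma(f)$. Implied constants here depend only on $\gamma$ and $\sigma$. Let $g\in\mathcal T_N$ satisfy $\|g-\frac12\|_\sigma\le2\epsilon$, with $\epsilon$ small.

The Fourier coefficients of $2g-1$ have absolute sum at most $4\epsilon\coth(\sigma/2)$. This sum is an algebra norm, so the coefficients of $\log(2g)$ have absolute sum $O(\epsilon)$. By (A2), $\sqrt2B=1+O(\epsilon)$, first in the unit disc and then for $|z|\le e^\sigma$. Hence $g$ is admissible and $K=O(\epsilon^2)$.

Fix $\epsilon$, independently of $N$, so that Lemma 4 gives $\|P[g]-g\|_\sigma\le\epsilon$. If $p\in\mathcal T_N$ and $\|p-\frac12\|_\sigma\le\epsilon$, then $g\mapsto p-(P[g]-g)$ maps the ball $\|g-p\|_\sigma\le\epsilon$ into itself. Brouwer's theorem gives $p\in\mathcal O_N$. Since $\sup_N\|f_N-\frac12\|_\sigma<\infty$, one contrast $c$ works for all $N$.

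*(c)* By Lemma 1(i), the outputs are uniformly bounded on each strip $|\mathrm{Im}\,x|\le y<\gamma$. By Montel's theorem, any uniform limit of outputs extends holomorphically to $|\mathrm{Im}\,x|<\gamma$. A zero floor would thus force $\sigma(f)\ge\gamma$. ∎

## Appendix B: Proof of the error floors

We use three classical facts.

- **Jackson** [21]. A periodic $f\in C^s$ has approximations $p_n\in\mathcal T_n$ with uniform error $O(n^{-s})$.
- **Bernstein** [21]. If $s>0$ is not an even integer, every algebraic polynomial of degree at most $n$, with $n\ge1$, differs from $|x|^s$ by at least $c_sn^{-s}$ somewhere on $[-1,1]$. Here $c_s>0$.
- **Two-constants theorem** [22]. There is $\vartheta\in(0,1)$ with the following property. If $h$ is holomorphic in the unit disc, $|h|\le1$, and $|h|\le\epsilon\le1$ on $(-1,0]$, then $|h|\le\epsilon^\vartheta$ on $[0,\frac12]$.

### 1. Demonstration for one variable

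*Theorem 4(a).* Extend $f$ to a periodic $C^s$ function with $2\eta\le f\le1-2\eta$ for some $\eta>0$. Put

$$\sigma=400\gamma/\eta^3,\qquad n=\Big\lfloor\frac1{2\sigma}\Big\rfloor,\qquad N=\Big\lfloor\frac{s\log(1/\sigma)}{2\sigma}\Big\rfloor .$$

Apply (A1) separately to $p_n$ and $p_N-p_n$. For small $\gamma$ this gives

$$\|p_N\|_\sigma\le e^{1/2}+\sigma^{-s/2}\,O(\sigma^s)\le2 .$$

So $p_N\in\mathcal A(\sigma,\eta)$, and Eq. (4) bounds the floor by $O(N^{-s})$.

Conversely, every output satisfies $|P|\le2$ on the complex disc $|x|\le\gamma/3$. On $|x|\le\gamma/6$ it is therefore within $2^{1-j}$ of its Taylor polynomial of degree $j$. By Bernstein's bound, rescaled to this interval, its distance from $\frac14+\frac12|x|^s$ is at least

$$\tfrac12c_s\big(\gamma/(6j)\big)^s-2^{1-j}.$$

Take $j=\lceil(s+1)\log_2(1/\gamma)\rceil$. The same argument covers $\mathrm{ReLU}(x)=(x+|x|)/2$.

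*Theorem 4(b).* Put $\eta=1/8$, $\sigma=400\gamma/\eta^3$ and

$$\chi(x)=\tfrac12\Big[\tanh\sinh\frac{x+2}{2\sigma}-\tanh\sinh\frac{x-2}{2\sigma}\Big].$$

If $|\mathrm{Im}\,w|\le\frac12$, then either $|\mathrm{Im}\sinh w|\le\pi/4$ or $|\mathrm{Re}\sinh w|\ge1$. In both cases $|\tanh\sinh w|\le2$. So $\chi$ is holomorphic and bounded by 2 in the strip $|\mathrm{Im}\,x|<\sigma$. It takes values in $[0,1]$ on $\mathbb R$.

We also have $|\mathrm{Re}\sinh w|\ge\cos(\frac12)\,|\sinh\mathrm{Re}\,w|$. For small $\sigma$ this gives, with an absolute $c>0$,

$$1-\chi\le\exp\big(-ce^{1/(2\sigma)}\big)\ \text{ on }[-1,1],\qquad |\chi(x)|\le\exp\big(-ce^{(|\mathrm{Re}\,x|-2)/(2\sigma)}\big)\ \text{ for }|\mathrm{Re}\,x|\ge3\text{ in the strip}.$$

Let $g$ be $\frac12$ plus the sum of all $2\pi$-translates of $\frac14\chi(x)\tanh5x$. For small $\gamma$ we have $g\in\mathcal A(\sigma,\frac18)$, and $g$ is within $O(\exp(-ce^{1/(2\sigma)}))$ of the target $f$ on $[-1,1]$. Eq. (4) gives the upper bound.

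Conversely, suppose $|P-f|\le\epsilon\le1/25$ on $[-1,1]$. For small $\gamma$, the function $h=(P-f)/3$ is bounded by 1 for $|\mathrm{Im}\,x|<\gamma/3$. Apply the two-constants theorem to discs of radius $\gamma/3$ centred at $1,\,1+\gamma/6,\,1+2\gamma/6,\dots$. After $O(1/\gamma)$ steps we obtain $|h(2\pi)|\le\epsilon^{\vartheta^{O(1/\gamma)}}$.

On the other hand, $P(2\pi)=P(0)$ is within $\epsilon$ of $\frac12$, while $f(2\pi)>0.74$. Hence $|h(2\pi)|\ge1/15$, and $\epsilon\ge\exp(-e^{O(1/\gamma)})$. ∎

### 2. Upper bound in several variables

*Kicks.* Let

$$G(\xi)=\exp\Big[\frac12\begin{pmatrix}0&-\bar\xi\\ \xi&0\end{pmatrix}\Big],\qquad \xi\in\mathbb C.$$

A *kick* of frequency $k\in\mathbb Z^m$ and amplitude $\varphi\in\mathbb C$ is the gate $G(\varphi e^{ik\cdot x})=S(e^{ik\cdot x})G(\varphi)S(e^{ik\cdot x})^{-1}$. The gate $S$ commutes with the noise and does not affect the initial state or the measurement. So a sequence of kicks separated by noise is a circuit of Definition 1, whose weights are differences of successive frequencies.

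*The norm.* Write $|k|=\max_i|k_i|$ and $\theta=\arccos(1-2f)$. Our goal is $\langle Z\rangle\approx\cos\theta$. Fix $\sigma>0$ so small that $\theta$ and $1/\sin\theta$ belong to the Banach algebra with norm $\|u\|_W=\sum_k|\hat u_k|e^{\sigma|k|}$.

Let $L$ be the largest integer with $4\cdot3^m\gamma L^{m-1}\le\sigma$. Define $\nu(t)=\sigma(t-t^2/(4L))$ on $[0,2L]$, and $\nu(t)=\sigma L$ for $t\ge2L$. This function is concave and nondecreasing, with $\nu(0)=0$. Hence

$$\|u\|=\sum_k|\hat u_k|e^{\nu(|k|)}$$

is an algebra norm, and $\|u\|\le\|u\|_W$. For $0\le t\le L$ and $s\ge t$, concavity and the choice of $L$ give

$$\nu(s+t)-\nu(s)\le\nu(2t)-\nu(t)=\nu(t)-\frac{\sigma t^2}{2L}\le\nu(t)-2\gamma(3t)^m.\tag{B1}$$

*First stage.* Let $h$ be a real trigonometric polynomial with frequencies $|k|\le L$ and $\|h\|\le1/8$. Apply one kick for each such $k$, in order of nonincreasing $|k|$. Kick $k$ is followed by $n_k\le(2|k|+1)^m-1\le(3|k|)^m$ others. Give it amplitude $\lambda^{-n_k}\hat h_k$.

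Use the Bloch coordinates $(X+iY,\,X-iY,\,Z-1,\,1)$. The initial state is $e_4$, and the noise is $\mathrm{diag}(\lambda,\lambda,\mu,1)$. The gate $G(\xi)$ acts as $\exp(\xi A_++\bar\xi A_-)$. The fixed matrices $A_\pm$ have norm at most 2 for the maximum norm, and $A_+e_4=e_1$, $A_-e_4=e_2$.

Expand all the exponentials. Orders zero and one give $(X,Y,Z)=(h,0,1)$. A term of order $q\ge2$ involves frequencies $k_1,\dots,k_q$ in time order, possibly repeated, so $|k_1|\ge\dots\ge|k_q|$. Between the first two factors it is damped by $\lambda^{n_{k_1}-n_{k_2}}$. Its coefficient is therefore at most

$$2^q\prod_{i\ge1}|\hat h_{k_i}|\ \prod_{i\ge2}e^{2\gamma n_{k_i}} .$$

Its frequency is $\sum_i\pm k_i$. Applying (B1) repeatedly,

$$\nu\Big(\Big|\sum_i\pm k_i\Big|\Big)\le\sum_{i\ge1}\nu(|k_i|)-\sum_{i\ge2}2\gamma n_{k_i}.$$

Summing over signs and frequencies, order $q$ has norm at most $(4\|h\|)^q$. So each Bloch component differs from that of $(h,0,1)$ by at most $32\|h\|^2$ in norm.

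*Second stage.* Fix $\delta\in(0,1]$. Truncate the Fourier series of $\theta$ and apply the Lie product formula. This gives finite products of kicks that converge to $G(\theta(x))$ entrywise in $\|\cdot\|_W$. Choose one that is close enough.

The length of this product does not depend on $\gamma$, so the effect of noise on it tends to zero in $\|\cdot\|_W$ as $\gamma\to0$. For small $\gamma$, its output $\langle Z\rangle$ is thus $Z\cos\theta-X\sin\theta$ plus an affine function of $(X,Y,Z)$ whose coefficients have norm at most $\delta$.

*Fixed point.* Running the two stages in order gives

$$\langle Z\rangle=\cos\theta+\sin\theta\,[R(h)-h],\qquad \|R(h)\|\le C(\delta+\|h\|^2).$$

Here $R(h)$ is real and continuous in $h$, and $C\ge4$ depends only on $f$. Take $\delta=1/(4C^2)$. Then $R$, truncated to $|k|\le L$, maps the ball $\|h\|\le1/(2C)$ into itself.

At a Brouwer fixed point, $R(h)-h$ consists of the terms of $R(h)$ with $|k|>L$. Hence

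$$|\langle Z\rangle-\cos\theta|\le e^{-\nu(L)}=e^{-3\sigma L/4}.$$

Since $L$ is of order $\gamma^{-1/(m-1)}$, this proves Theorem 5(a). ∎

### 3. Lower bound in several variables

Let $\xi_k$ be independent and uniform in $[-1,1]$, for $k\in\{1,2,\dots\}^m$. The random function

$$f(x)=\tfrac12+\tfrac14\sum_k\xi_k\,e^{-(k_1+\dots+k_m)}\cos(k\cdot x)$$

is analytic and takes values in $(0,1)$. For a large integer $L$, put $\epsilon=e^{-2mL}$ and $n=\lceil\delta L^m\rceil$, with $\delta>0$ fixed below. Let $\Gamma$ be the grid $\frac{2\pi}{3L}\{0,\dots,3L-1\}^m$.

*Counting circuits.* On $\Gamma$, the weights matter only modulo $3L$. Counting $\lambda$ and $\mu$ as parameters, a circuit with $n$ uploads has $(m+3)n+5$ parameters, each in an interval of length $O(L)$. By telescoping, changing all of them by at most $\alpha$ changes $P$ by $O(n\alpha)$.

So these outputs have an $\epsilon$-net on $\Gamma$ of size $O(nL/\epsilon)^{(m+3)n+5}$. For large $L$ this is at most $\exp(C_m\delta L^{m+1})$, where $C_m$ depends only on $m$. Fix $\delta=1/(2C_m)$.

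*Probability of a fit.* For $k\in\{1,\dots,L\}^m$, the functions $\cos(k\cdot x)$ are orthogonal on $\Gamma$, with mean square $\frac12$. Condition on all the other $\xi_k$. If $f$ is within $3\epsilon$ of a given function on $\Gamma$, then each of these $L^m$ variables lies in a prescribed interval of length at most $48\epsilon e^{mL}$.

For large $L$, this event has probability at most $(24e^{-mL})^{L^m}\le\exp(-L^{m+1})$. Take a union bound over the net and apply the Borel–Cantelli lemma. We obtain an $f$ that, for all large $L$, is at distance more than $2\epsilon$ from every output with $n$ uploads.

*Other depths.* A shorter circuit can be padded to $n$ uploads, because $|0\rangle$ is stationary. In a longer circuit, replace the state entering upload $n$ by $|0\rangle$. Each upload contracts distances between Bloch vectors by $\max(\lambda,\mu)\le e^{-\gamma/A}$. So $P$ changes by at most $e^{-n\gamma/A}$.

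This change is at most $\epsilon$ when $L^{m-1}\ge2mA/(\delta\gamma)$. Taking the least such $L$ gives $\varepsilon_\gamma(f)\ge e^{-2mL}$, which proves Theorem 5(b). ∎

## Appendix C: Convergence of the calibration rule

Assume $\gamma\le\eta^3\sigma/400$, so that $e^{\sigma/2}\le r\le e^\sigma$. The estimates of Appendix A.4 hold for every $t\le\eta^3/400$. The iteration is $g_{j+1}=\Phi(g_j)$, with $\Phi$ as in (A6), so it stays in $\mathcal B$.

Let $\|\cdot\|_{(s)}$ be the root mean square on $|z|=s$. We show that $\Phi$ is a contraction for $\|\cdot\|_{(e^\sigma)}$. Constants $C$ depend only on $\sigma$ and $\eta$. For $g,g'\in\mathcal B$, the prefix $\delta$ denotes the difference of corresponding quantities, and $d=\|\delta g\|_{(e^\sigma)}$.

*Spectral factors.* The Fourier coefficients of $\delta g$ are at most $de^{-\sigma|n|}$. So $\delta g$, and hence $\delta\log g$, has $C^1$ norm at most $Cd$ on the unit circle. The coefficients of $\delta\log g$ then have absolute sum at most $Cd$.

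The first identity in (A2) gives $|\delta B|\le Cd$ in the unit disc. The second gives $\|\delta b\|_{(r)}=\|\delta B\|_{(e^\sigma)}\le Cd$. The same argument, applied to $1-b(z)\overline{b(1/\bar z)}$ on $|z|=r$, gives $\|\delta a\|_{(r)}\le Cd$.

*Size of the intermediate states.* From now on $\|\cdot\|$ means $\|\cdot\|_{(r)}$. Write $\tilde p=p-p(0)$, so that $\|\tilde p\|\le\|p\|$, and put $c_k=(1+|F_k|^2)^{-1/2}$. The recursion (3) reads

$$a_{k+1}=c_k(a_k+\bar F_kb_k),\qquad z\,b_{k+1}=c_k(\tilde b_k-F_k\tilde a_k).\tag{C1}$$

We have $\sqrt\eta/2\le a_k(0)\le1$. Lemma 3 with $\zeta=0$ and $s=r$ gives $|F_k|\le Cr^{-k}$, and so $\prod_kc_k^{-1}\le C$. With $|\zeta|=r$ and $s=1$, it gives $\|b_k\|\le C$.

Solve the first equation of (C1) backwards from $\tilde a_N=0$. This gives $\|\tilde a_k\|\le Cr^{-k}$. The second equation then gives

$$r^{k+1}\|b_{k+1}\|\le r^k\|b_k\|+Cr^{-k},$$

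and hence $\|b_k\|\le Cr^{-k}$.

*Differences.* Put $d_k=\|\delta a_k\|+r^{k/2}\|\delta b_k\|$. Then $|\delta c_k|\le|\delta F_k|\le Cr^{-k/2}d_k$. Subtracting the two copies of (C1),

$$\|\delta a_{k+1}\|\le\|\delta a_k\|+Cr^{-k/2}d_k,\qquad r\,\|\delta b_{k+1}\|\le\|\delta b_k\|+Cr^{-k}d_k .$$

So $d_{k+1}\le(1+Cr^{-k/2})d_k$, and $d_k\le Cd$ for all $k$. It follows that $\|\delta b_k\|\le Cr^{-k/2}d$, and that the operator norms of the $\delta V_k$ sum to at most $Cd$.

Now replace the gates in $Q_k$ one at a time, with $|z|=e^\sigma$. By (A3), the Bloch vector after $i$ uploads has norm at most $Cr^i$. Each later upload multiplies a difference of Bloch vectors by at most $r$. Thus $|Q_k|\le Cr^k$ and $|\delta Q_k|\le Cr^kd$.

*Contraction.* In (A5), estimate $b_k(\lambda z)$ in root mean square and the other two factors uniformly. Values of a polynomial in the unit disc are at most $C$ times its norm $\|\cdot\|$. We obtain

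$$\|\Phi(g)-\Phi(g')\|_{(e^\sigma)}\le C\gamma\,d\sum_{k\ge1}r^{-k/2}\le C'\gamma\,d,$$

where $C'$ also depends only on $\sigma$ and $\eta$.

Let $\gamma_1=\min\{\eta^3\sigma/400,\ 1/(2C')\}$. For $\gamma\le\gamma_1$, the residual $P[g_j]-f=g_j-g_{j+1}$ has root mean square at most $2^{-j}\eta/2$ on $|z|=e^\sigma$. Summing its Fourier coefficients bounds it by $C\,2^{-j}$ on $\mathbb R$. This proves Theorem 6. ∎
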